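# Strong convergence and mesh resonance in the numerical design of a two-phase material on a convex domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the standard $P_0$–$P_1$ discretization of the relaxed problem of arranging two materials so as to maximize the $p$-Laplacian energy. The functional is not strictly convex, and the existing analysis gives strong convergence of the flux but not of the design. For a convex domain in any dimension, any $p\in(1,\infty)$ and a positive constant load, we prove that the discrete designs and the gradients of the discrete states converge strongly on quasi-uniform meshes with finitely many face directions. No stabilization and no regularity hypothesis on the solution are needed, and the discrete problems need only be solved up to an energy tolerance $o(h)$. The result extends to quasi-uniform meshes that are not aligned with the optimal laminates, and to bounded $BV$ loads, locally bounded away from zero, under a stability condition. An example in a square, with a nonconstant load, shows that $o(h)$ cannot be replaced by $O(h)$. It also shows that a mesh condition is necessary: on certain quasi-uniform meshes the energy error is $O(h^2)$, yet no subsequence of the exact discrete designs converges in $L^1$.

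**Key words.** optimal design, two-phase material, $p$-Laplacian, degenerate convexity, finite elements, strong convergence

**AMS subject classifications.** 49M25, 49J20, 65N12, 65N30

## 1. Introduction

This paper asks whether the two-phase materials computed by finite elements approach the optimal one. Two materials with diffusion constants $0<\alpha<\beta$ fill a bounded open set $\Omega\subset\mathbb R^N$, $N\ge2$. The first occupies a set $\omega$ of measure at most $\kappa\in(0,|\Omega|)$. For $p\in(1,\infty)$ and $a_\omega=\alpha\chi_\omega+\beta(1-\chi_\omega)$, the design problem reads

$$
\max_{|\omega|\le\kappa}\ \frac1p\int_\Omega a_\omega|\nabla u|^p\,dx,\qquad -\operatorname{div}\big(a_\omega|\nabla u|^{p-2}\nabla u\big)=\beta f,\quad u\in W_0^{1,p}(\Omega). \tag{1.1}
$$

The case $N=2$ with $f$ constant is the torsion of a composite bar. An optimal set need not exist. The relaxation is due to Murat and Tartar [23] for $p=2$ and to Casado-Díaz, Conca and Vásquez-Varas [11] for general $p$. It is equivalent to

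$$
\hat{\mathcal F}=\min_{\mathcal A}\mathcal F,\qquad \mathcal F(\theta,u)=\int_\Omega\Big(\frac{|\nabla u|^p}{p(1+c\theta)^{p-1}}-fu\Big)dx, \tag{1.2}
$$

where $c=(\beta/\alpha)^{1/(p-1)}-1$ and

$$
\mathcal A=\Big\{(\theta,u)\in L^\infty(\Omega;[0,1])\times W_0^{1,p}(\Omega):\ \int_\Omega\theta\,dx\le\kappa\Big\}.
$$

The design $\theta$ is the local proportion of the first material. Where $0<\theta<1$, the materials form a laminate with normal $\nabla u$.

For $p=2$, computations go back to [16] and [18]. For general $p$, Casado-Díaz, Conca and Vásquez-Varas [12] analyze two algorithms for the discretization with piecewise constant $\theta$ and piecewise affine $u$. They obtain convergence of the energy and of the flux. Their energy error is $O(h)$ when $u$ is Lipschitz and $\theta,\nabla u$ have bounded variation. These results do not control the design in norm, because in the laminated region the flux does not determine $\theta$ pointwise. A minimizing sequence can oscillate there with amplitude of order one.

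The same difficulty runs through the numerical analysis of degenerate convex problems. Error estimates concern the flux ([3], [6], [7], [8]), and the convergence of gradients in [9] requires a strong convexity assumption. Bartels, Carstensen, Plecháč and Prohl [4] start from the observation that strong convergence is not to be expected of the plain method. They recover it, for sufficiently regular solutions, by adding a stabilization term; see also [5]. For elastic sheets of variable thickness, Petersson [24] proves strong convergence of the designs when the optimal stress is regular and biaxial, and shows that it can fail without such assumptions. We know of no strong convergence theorem for the unmodified discretization of (1.2) that covers the laminated region.

We prove such a theorem for convex domains. For a positive constant load and quasi-uniform meshes with finitely many face directions, the discrete solutions satisfy

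$$
\theta_h\to\hat\theta\ \text{ in }L^q(\Omega)\ \ (q<\infty),\qquad u_h\to\hat u\ \text{ in }W_0^{1,p}(\Omega), \tag{1.3}
$$

for all $N,p,c,\kappa$. Theorem 3.1 covers more general loads, under a stability condition, and arbitrary quasi-uniform meshes. It shows that convergence can fail only where the faces of the meshes line up with the optimal laminates. We call this resonance, and we show by an example that it can destroy the strong convergence of the exact discrete minimizers.

The mechanism is the following. Suppose that the design oscillates with amplitude one and wavelength $\ell$. The state then moves by about $\ell$, and a quadratic growth estimate shows that this costs energy $\ell^2$. Representing the oscillation on a nonaligned mesh costs $h^2/\ell^2$. Every wavelength therefore costs at least a multiple of $h$. We show that the discretization error in the energy is $o(h)$, which leaves no room for oscillations. That a mesh penalizes nonaligned laminates is familiar from the computation of microstructure [22]; here this effect replaces stabilization. We do not obtain a rate in (1.3), and we do not treat nonconvex domains or graded meshes.

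Section 2 collects known facts about (1.2). The results are stated in section 3. Section 4 contains the convergence proof, and section 5 the counterexamples.

## 2. Previous results

We assume throughout that

$$
\Omega\text{ is convex},\qquad f\in BV(\Omega)\cap L^\infty(\Omega),\qquad \operatorname*{ess\,inf}_K f>0\ \text{ for every compact }K\subset\Omega. \tag{2.1}
$$

We write $p'=p/(p-1)$ and $|a\wedge b|^2=|a|^2|b|^2-(a\cdot b)^2$. Functions with zero boundary values are extended by zero.

The design can be eliminated with a Lagrange multiplier ([11], [16], [18]). For $\mu\ge0$, set

$$
L_\mu(t,\xi)=\frac{|\xi|^p}{p(1+ct)^{p-1}}+\frac{c\mu^p}{p'}\,t,\qquad W_\mu(\xi)=\min_{0\le t\le1}L_\mu(t,\xi),
$$

and $J_\mu(v)=\int_\Omega(W_\mu(\nabla v)-fv)\,dx$. For $\mu>0$, the minimum in $t$ is attained only at

$$
\vartheta_\mu(\xi)=\max\big\{0,\min\{1,(|\xi|/\mu-1)/c\}\big\}.
$$

The function $W_\mu$ is convex and $C^1$, with

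$$
W_\mu(\xi)=\int_0^{|\xi|}g_\mu(r)\,dr,\qquad g_\mu(r)=\min\Big\{r,\max\Big\{\mu,\frac r{1+c}\Big\}\Big\}^{p-1}.
$$

Its excess $E_\mu(\eta,\xi)=W_\mu(\eta)-W_\mu(\xi)-DW_\mu(\xi)\cdot(\eta-\xi)$ equals

$$
E_\mu(\eta,\xi)=\int_{|\xi|}^{|\eta|}\big(g_\mu(r)-g_\mu(|\xi|)\big)dr+\frac12g_\mu(|\xi|)\,|\eta|\,\Big|\frac\eta{|\eta|}-\frac\xi{|\xi|}\Big|^2. \tag{2.2}
$$

Both terms are nonnegative; the second is read as zero if $\xi$ or $\eta$ vanishes. Hence $E_\mu(\eta,\xi)=0$ exactly when $DW_\mu(\eta)=DW_\mu(\xi)$. This forces $\eta=\xi$ unless $|DW_\mu(\xi)|=\mu^{p-1}$. For $\xi$ in a bounded set we also have

$$
|\eta|^p\le C\big(1+E_\mu(\eta,\xi)\big),\qquad |DW_\mu(\xi)\wedge\eta|\le C\big(E_\mu(\eta,\xi)^{1/2}+E_\mu(\eta,\xi)\big). \tag{2.3}
$$

The first inequality is coercivity. The second follows from the first and from $|DW_\mu(\xi)\wedge\eta|^2\le2g_\mu(|\xi|)|\eta|E_\mu(\eta,\xi)$.

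The Kuhn–Tucker conditions [12, Proposition 2.1] take the following form.

**Proposition 2.1.** *A pair $(\hat\theta,\hat u)\in\mathcal A$ solves (1.2) if and only if, for some $\hat\mu\ge0$, the function $\hat u$ minimizes $J_{\hat\mu}$ in $W_0^{1,p}(\Omega)$ and*

$$
L_{\hat\mu}(\hat\theta,\nabla\hat u)=W_{\hat\mu}(\nabla\hat u)\ \text{ a.e.},\qquad \hat\mu\Big(\kappa-\int_\Omega\hat\theta\,dx\Big)=0.
$$

The flux $\hat\sigma=DW_{\hat\mu}(\nabla\hat u)$ satisfies $-\operatorname{div}\hat\sigma=f$. It belongs to $H^1\cap L^\infty$. This is proved in [10], [11] for $C^{1,1}$ domains and Sobolev loads, and in Lemma 4.1 below under (2.1). Since the derivatives of a Sobolev function vanish a.e. on its level sets and $f>0$,

$$
|\{\hat\sigma=q\}|=0\qquad\text{for every }q\in\mathbb R^N. \tag{2.4}
$$

In particular $\hat\mu=0$ would give $\hat\theta=1$ a.e., which is not admissible. Thus $\hat\mu>0$, $\hat\theta=\vartheta_{\hat\mu}(\nabla\hat u)$ and $\int_\Omega\hat\theta\,dx=\kappa$. For every $(\theta,v)\in\mathcal A$ it follows that

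$$
\mathcal F(\theta,v)-\hat{\mathcal F}=\int_\Omega E_{\hat\mu}(\nabla v,\nabla\hat u)\,dx+\int_\Omega\big(L_{\hat\mu}(\theta,\nabla v)-W_{\hat\mu}(\nabla v)\big)dx+\frac{c\hat\mu^p}{p'}\Big(\kappa-\int_\Omega\theta\,dx\Big). \tag{2.5}
$$

The three terms are nonnegative, and the first is $J_{\hat\mu}(v)-J_{\hat\mu}(\hat u)$.

We also use an estimate of Diening and Růžička [15, section 5]. Put $F(\xi)=|\xi|^{(p-2)/2}\xi$.

**Proposition 2.2.** *Let $\Pi_h$ be the piecewise affine Scott–Zhang operator preserving zero boundary values, on a triangulation of size $h$ of a convex polytope $U$. If $u\in W_0^{1,p}(U)$ and $F(\nabla u)\in H^1(U)^N$, then*

$$
\|F(\nabla u)-F(\nabla\Pi_hu)\|_{L^2(U)}\le Ch\|D(F(\nabla u))\|_{L^2(U)},
$$

*where $C$ depends only on $N$, $p$ and the shape regularity.*

## 3. Discretization and main results

Let $h$ run through a sequence tending to zero. Let $\mathcal T_h$ be a conforming simplicial triangulation of a convex polytope $\Omega_h\subset\Omega$, with

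$$
\operatorname{diam}T\le h,\quad |T|\ge h^N/C\quad(T\in\mathcal T_h),\qquad d_h:=\sup_{x\in\Omega\setminus\Omega_h}\operatorname{dist}(x,\partial\Omega)=o(h). \tag{3.1}
$$

We set $d_h=0$ if $\Omega_h=\Omega$. Let $\Theta_h$ and $V_h$ consist of the piecewise constant and the continuous piecewise affine functions, respectively, that vanish outside $\Omega_h$. The discrete problem is

$$
\mathcal F_h^*=\min_{\mathcal A_h}\mathcal F,\qquad \mathcal A_h=\mathcal A\cap(\Theta_h\times V_h). \tag{3.2}
$$

**Definition 3.1.** A unit vector $n$ is *nonresonant at* $x\in\Omega$ if there is $\delta>0$ with the following property. For $h<\delta$, any two simplices that share a face and meet $B(x,\delta)$ are joined by a chain of at most $1/\delta$ simplices, in which consecutive members share a face whose unit normal $\nu$ satisfies $|n\wedge\nu|\ge\delta$. We denote by $R(x)$ the set of the remaining unit vectors.

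Nearby pairs $(x,n)$ have the same property with $\delta/2$. Hence the graph of $R$ is closed in $\Omega\times S^{N-1}$.

*Remark 3.1.* The following cases are typical.

(a) If all face normals belong to one finite symmetric set, that set contains every $R(x)$. This covers periodic meshes and the standard uniform refinements of any fixed triangulation.

(b) If the vertices of such meshes are mapped by a fixed $C^1$ diffeomorphism, every $R(x)$ is finite.

(c) Let $N=2$, and suppose that distinct edges with a common interior vertex always satisfy $|\nu\wedge\nu'|\ge2\delta$. Then $R(x)=\emptyset$. Indeed, at most one edge at a vertex has $|n\wedge\nu|<\delta$, and one avoids it by going around the vertex the other way.

**Definition 3.2.** A number $\mu>0$ is *stable* if there are a minimizer $u_\mu$ of $J_\mu$ and $C>0$ such that

$$
\int_\Omega f|v-u_\mu|\,dx\le C\big(J_\mu(v)-J_\mu(u_\mu)\big)^{1/2} \tag{3.3}
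$$

for all $v\in W_0^{1,p}(\Omega)$ with $J_\mu(v)-J_\mu(u_\mu)\le1$. The volume $\kappa$ is *stable* if (1.2) has a solution with a stable multiplier $\hat\mu$.

By (2.5), the solution of (1.2) is unique when $\kappa$ is stable. Our main result is the following.

**Theorem 3.1.** *Assume (2.1) and (3.1), and let $\kappa$ be stable. Let $(\theta_h,u_h)\in\mathcal A_h$ satisfy*

$$
\mathcal F(\theta_h,u_h)-\mathcal F_h^*=o(h), \tag{3.4}
$$

*and define the resonance set*

$$
\mathcal Z=\{x\in\Omega:\ \hat\mu^{1-p}\hat\sigma(x)\in R(x)\}.
$$

*Then $\nabla u_h\to\nabla\hat u$ in $L^p(\Omega\setminus\mathcal Z)^N$, and $\theta_h\to\hat\theta$ in $L^q(\Omega\setminus\mathcal Z)$ for every $q<\infty$. Moreover $|\mathcal Z|=0$, so that (1.3) holds, in the following cases:*

*(i) for every stable $\kappa$, if one countable set contains $R(x)$ for a.e. $x$;*

*(ii) for all but countably many stable $\kappa$, if $R(x)$ is finite for a.e. $x$.*

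The next result says when stability holds.

**Theorem 3.2.** *Under (2.1), almost every $\mu>0$ is stable. Suppose in addition that, for some $x_0\in\mathbb R^N$ and $\gamma<1$,*

$$
f(x_0+\lambda(x-x_0))\ge\lambda^{-\gamma}f(x) \tag{3.5}
$$

*whenever $\lambda\ge1$ and both points lie in $\Omega$. Then every $\mu>0$, and hence every $\kappa$, is stable.*

*Remark 3.2.* Uniqueness for constant or slowly varying loads has been studied by Lledos [20], [21]; we need the quantitative form (3.3). Some condition on $f$ is necessary for all $\kappa$ to be stable. In the unit ball, take $f=\operatorname{div}(x/\max\{|x|,1/2\})$. Then every radial design supported in $\{|x|\ge1/2\}$ is optimal for its own volume, with $\hat\mu=1$.

The other ingredient is an energy estimate that needs neither stability nor the $BV$ hypotheses of [12, Theorem 3.2].

**Theorem 3.3.** *Under (2.1) and (3.1), we have $0\le\mathcal F_h^*-\hat{\mathcal F}=o(h)$.*

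Constant loads satisfy (3.5) with $\gamma=0$. Theorems 3.1 and 3.2 therefore give the following.

**Corollary 3.1.** *Let $\Omega$ be convex and $f$ a positive constant. Assume that the meshes satisfy (3.1) and have finitely many face directions in all. Then (1.3) holds for every $N,p,c,\kappa$ and every sequence in $\mathcal A_h$ satisfying (3.4).*

This applies to the exact solutions of (3.2). It also applies to any feasible iterative method, such as the two algorithms of [12], stopped at energy tolerance $o(h)$. Neither this tolerance nor the mesh condition can be dropped from Theorem 3.1.

**Theorem 3.4.** *Let $N=p=2$, $c=1$ and $\Omega_h=\Omega=(-\pi/2,\pi/2)^2$. There are a load satisfying (2.1) and a stable $\kappa$ with the following properties.*

*(i) For any meshes satisfying (3.1) and any $\eta>0$, there are $(\theta_h,u_h)\in\mathcal A_h$ with $\mathcal F(\theta_h,u_h)-\hat{\mathcal F}\le\eta h$ for small $h$, such that no subsequence of $\theta_h$ converges in $L^1(\Omega)$.*

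*(ii) There are meshes satisfying (3.1), with every $R(x)$ finite, such that $\mathcal F_h^*-\hat{\mathcal F}=O(h^2)$ and, for any solutions $(\theta_h^*,u_h^*)$ of (3.2), neither $\theta_h^*$ nor $\nabla u_h^*$ has a subsequence converging in $L^1$.*

For the same data, the discrete solutions on Cartesian triangulations converge strongly by Theorem 3.1.

## 4. Convergence proof

We begin with estimates for a regularized problem. The integration by parts on convex domains is classical; see [17, Chapter 3] and, for quasilinear equations, [13], [14]. We give the proof because the dependence on $\varepsilon$ matters.

**Lemma 4.1.** *Fix a ball $B_0\subset\subset\Omega$. Let $U$ be open and convex with $B_0\subset U\subset\Omega$, and let $\mu\ge0$, $\varepsilon\in[0,1]$, $s\in[1/2,2]$. Let $u$ minimize*

$$
\int_U\Big(W_\mu(\nabla v)+\frac\varepsilon p|\nabla v|^p-sfv\Big)dx
$$

*in $W_0^{1,p}(U)$. Then $\|\nabla u\|_{L^\infty}\le C$ and, if $\varepsilon>0$,*

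$$
\int_U|D(F(\nabla u))|^2dx\le C/\varepsilon, \tag{4.1}
$$

*with $C$ independent of $U,\mu,\varepsilon,s$. If $\varepsilon=0$, then $DW_\mu(\nabla u)\in H^1(U)^N$.*

*Proof.* Suppose first that $\varepsilon>0$. For $j\ge4$, take a smooth probability density $\rho_j$ supported in $(1-1/j,1+1/j)$. Put $\langle r\rangle=(r^2+j^{-2})^{1/2}$ and

$$
\tilde g_j(r)=\int\big(g_\mu(tr)+\varepsilon(tr)^{p-1}\big)\rho_j(t)\,dt,\qquad G_j(r)=r\,\frac{\tilde g_j(\langle r\rangle)}{\langle r\rangle}.
$$

Since $G_j'(r)$ is a convex combination of $\tilde g_j'(\langle r\rangle)$ and $\tilde g_j(\langle r\rangle)/\langle r\rangle$,

$$
C^{-1}\langle r\rangle^{p-2}\le \frac{G_j(r)}r\le C\langle r\rangle^{p-2},\qquad C^{-1}\varepsilon\langle r\rangle^{p-2}\le G_j'(r)\le C\langle r\rangle^{p-2}. \tag{4.2}
$$

The factor $\varepsilon$ can be omitted if $\mu=0$, or if $r\le\mu/2$ and $j$ is large.

Choose smooth convex sets $U_j\uparrow U$, and smooth $f_j\to sf$ in $L^1$, bounded in $W^{1,1}\cap L^\infty$. Let $u_j\in W_0^{1,p}(U_j)$ solve

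$$
-\operatorname{div}X=f_j,\qquad X=G_j(w)\nabla u_j/w,\qquad w=|\nabla u_j|.
$$

This equation is nondegenerate, so $u_j$ is smooth up to the boundary by [19] and Schauder theory. The $u_j$ form a minimizing sequence for the functional in the statement. As $\varepsilon>0$, they converge to $u$ in $W_0^{1,p}(U)$.

Let $Z=\Gamma(w)\nabla u_j/w$, where $\Gamma$ is locally Lipschitz and nondecreasing, with $\Gamma(0)=0$. On $\partial U_j$, the fields $X$ and $Z$ are normal and point the same way. The divergence theorem for $Z\operatorname{div}X-(Z\cdot\nabla)X$ gives

$$
\int_{U_j}\big(\operatorname{div}X\operatorname{div}Z-\operatorname{tr}(DX\,DZ)\big)dx=\int_{\partial U_j}(X\cdot\nu)(Z\cdot\nu)\,\mathcal H\,dS\ge0,
$$

where $\mathcal H\ge0$ is the sum of the principal curvatures. At a point with $w>0$, take orthonormal coordinates whose first axis is along $\nabla u_j$. Set

$$
a_1=G_j'(w),\quad b_1=\Gamma'(w),\qquad a_i=G_j(w)/w,\quad b_i=\Gamma(w)/w\quad(i\ge2).
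$$

Then $DX=\operatorname{diag}(a_i)D^2u_j$ and $DZ=\operatorname{diag}(b_i)D^2u_j$. All these derivatives vanish a.e. on $\{w=0\}$. Therefore

$$
\int_{U_j}S\,dx\le-\int_{U_j}f_j\operatorname{div}Z\,dx,\qquad S=\sum_{i,l}a_ib_l(\partial_{il}u_j)^2. \tag{4.3}
$$

Take $\Gamma=(G_j-k)_+$ with $k\ge0$. On $A_k=\{|X|>k\}$ we have $b_1=a_1\le Ca_i$ and $0\le b_i\le a_i$. Hence $(\operatorname{div}Z)^2\le NS$ and $|\nabla|X||^2\le CS$ there, and (4.3) yields

$$
\int_{A_k}|\nabla|X||^2dx\le C\int_{U_j}S\,dx\le C|A_k|. \tag{4.4}
$$

The energy estimate bounds $X$ in $L^1$, so $|A_k|\le|U_j|/2$ for $k$ above a fixed constant. The Sobolev–Poincaré constant is uniform for convex sets lying between two fixed balls. For such $k$, the function $\psi(k)=\int(|X|-k)_+dx$ thus satisfies

$$
\psi(k)\le C|A_k|^{1/N}\int_{A_k}|\nabla|X||\,dx\le C|A_k|^{1+1/N}=C(-\psi'(k))^{1+1/N}.
$$

Integration shows that $\psi$ vanishes beyond a fixed constant. Hence $|X|\le C$ and $w\le C$.

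Now take $\Gamma(w)=w$. The perimeters of the $U_j$ are bounded by that of $\Omega$, so

$$
\int_{U_j}\sum_{i,l}a_i(\partial_{il}u_j)^2dx\le\int_{U_j}\nabla f_j\cdot\nabla u_j\,dx-\int_{\partial U_j}f_j\,\partial_\nu u_j\,dS\le C. \tag{4.5}
$$

By (4.2), $\varepsilon\int|D(\langle w\rangle^{(p-2)/2}\nabla u_j)|^2dx\le C$. Letting $j\to\infty$ gives (4.1).

Next, $|DX|^2=\sum a_i^2(\partial_{il}u_j)^2$. If $\mu=0$ or $w\le\mu/2$, the $a_i$ are comparable to one another, and we use (4.4) with $k=0$. Elsewhere they are bounded by a constant depending on $\mu$, and we use (4.5). Thus $X$ is bounded in $H^1$, uniformly in $\varepsilon$ and large $j$.

Finally, let $u$ be any minimizer for $\varepsilon=0$. The minimizers $u_\varepsilon$ form a minimizing sequence as $\varepsilon\to0$, so $E_\mu(\nabla u_\varepsilon,\nabla u)\to0$ in $L^1$. By (2.2), along a subsequence their fluxes converge a.e. to $DW_\mu(\nabla u)$. This field inherits the $H^1$ and $L^\infty$ bounds, and the latter bounds $\nabla u$. ∎

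*Proof of Theorem 3.2.* Fix $\mu>0$ and omit it from the notation. Let $u^s$ be a minimizer of $\int_\Omega(W(\nabla v)-sfv)\,dx$, with flux $\sigma^s$. We first show that stability follows from a bound

$$
(s-1)\int_\Omega f(u^s-u^1)\,dx\le M(s-1)^2\qquad\text{for }|s-1|\le t_0, \tag{4.6}
$$

with some $M,t_0>0$. This is an instance of the duality between smoothness and growth of convex functions [1].

Since $E\ge0$, the definition of the excess gives

$$
\big(DW(\xi')-DW(\xi)\big)\cdot(\eta-\xi)=E(\eta,\xi)+E(\xi,\xi')-E(\eta,\xi')\le E(\eta,\xi)+E(\xi,\xi').
$$

By (4.6),

$$
\int_\Omega E(\nabla u^1,\nabla u^s)\,dx\le\int_\Omega(\sigma^s-\sigma^1)\cdot\nabla(u^s-u^1)\,dx\le M(s-1)^2.
$$

Put $z=v-u^1$ and $e=J(v)-J(u^1)\le1$. For $s=1\pm t$ with $0<t\le t_0$, test the difference of the two Euler equations with $z\chi_{\{\pm z>0\}}$. We obtain

$$
t\int_{\{\pm z>0\}}f|z|\,dx=\int_{\{\pm z>0\}}(\sigma^s-\sigma^1)\cdot\nabla z\,dx\le e+Mt^2.
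$$

Taking $t=t_0\sqrt e$, or $t\to0$ if $e=0$, proves (3.3).

To obtain (4.6) for almost every $\mu$, consider the convex function

$$
m(r)=\max_{v\in W_0^{1,p}(\Omega)}\int_\Omega\big(rfv-W_1(\nabla v)\big)dx.
$$

Since $W_\mu(\mu\xi)=\mu^pW_1(\xi)$, the function $u^s/\mu$ is a maximizer for $r=s\mu^{1-p}$. Hence $\mu^{-1}\int fu^s\,dx\in\partial m(s\mu^{1-p})$. The monotone graph $\partial m$ is differentiable almost everywhere, and (4.6) holds whenever it is differentiable at $\mu^{1-p}$.

Now assume (3.5), with $x_0=0$ after a translation. The functions $u^s$, $1/2\le s\le2$, are nonnegative and, by Lemma 4.1, uniformly Lipschitz in $\mathbb R^N$. For $s<s'$ in this interval, set

$$
\lambda=(s'/s)^{2/(1-\gamma)},\qquad w(x)=\lambda^{-1}u^s(\lambda x)+C_1(\lambda-1),\qquad U=\Omega\cap\lambda^{-1}\Omega.
$$

Every point of $\overline\Omega\setminus U$ lies within $C(\lambda-1)$ of $\partial\Omega$. Hence $u^{s'}\le w$ there if the constant $C_1$ is large enough. In $U$,

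$$
-\operatorname{div}DW(\nabla w)=\lambda sf(\lambda x)\ge\lambda^{1-\gamma}sf(x)>s'f(x).
$$

Testing with $(u^{s'}-w)_+$ and using the monotonicity of $DW$, we get

$$
0\le\int_U\big(s'f(x)-\lambda sf(\lambda x)\big)(u^{s'}-w)_+\,dx.
$$

The first factor is negative, so $u^{s'}\le w\le u^s+C(s'-s)$ in $\Omega$. This implies (4.6). ∎

*Proof of Theorem 3.3.* We use a vanishing viscosity argument in the spirit of [2]. Put $\mathcal P(v)=\frac1p\int_\Omega|\nabla v|^pdx$. Fix $M\ge1$ and let $\varepsilon=Mh$. Let $(t_h,v_h)$ minimize $\mathcal F+\varepsilon\mathcal P$ in $\mathcal A_h$. The Kuhn–Tucker theorem, followed by minimization in the design on each simplex, gives $\mu=\mu_h\ge0$ with

$$
\mathcal F(t_h,v_h)+\varepsilon\mathcal P(v_h)=\min_{V_h}(J_\mu+\varepsilon\mathcal P)-c\mu^p\kappa/p'.
$$

Let $u$ minimize $J_\mu+\varepsilon\mathcal P$ in $W_0^{1,p}(\Omega_h)$. The function $|\xi|^p/p-W_\mu(\xi)$ is convex. For $\varepsilon\le1$, the excess of $W_\mu+\varepsilon|\cdot|^p/p$ is therefore at most twice that of $|\cdot|^p/p$, and so at most $C|F(\eta)-F(\xi)|^2$. The Euler equation for $u$, Proposition 2.2 and (4.1) give

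$$
(J_\mu+\varepsilon\mathcal P)(\Pi_hu)-(J_\mu+\varepsilon\mathcal P)(u)\le Ch^2/\varepsilon,
$$

with $C$ independent of $\mu$.

Let $(\hat\theta,\hat u)$ be any solution of (1.2). Since $\hat u$ is nonnegative and Lipschitz, $(\hat u-Cd_h)_+\in W_0^{1,p}(\Omega_h)$. Using this function as a competitor for $u$, we find

$$
(J_\mu+\varepsilon\mathcal P)(u)\le(J_\mu+\varepsilon\mathcal P)(\hat u)+Cd_h\le\hat{\mathcal F}+c\mu^p\kappa/p'+\varepsilon\mathcal P(\hat u)+Cd_h.
$$

Consequently, for every solution of (1.2),

$$
0\le\frac{\mathcal F_h^*-\hat{\mathcal F}}h\le\frac{\mathcal F(t_h,v_h)-\hat{\mathcal F}}h\le M\big(\mathcal P(\hat u)-\mathcal P(v_h)\big)+\frac CM+C\frac{d_h}h. \tag{4.7}
$$

In particular $(t_h,v_h)$ is a minimizing sequence. Take a subsequence that realizes $\limsup(\mathcal F_h^*-\hat{\mathcal F})/h$ and converges weakly. By convexity its limit solves (1.2), and we use this solution in (4.7). Weak lower semicontinuity of $\mathcal P$ bounds the upper limit by $C/M$. As $M$ is arbitrary, the theorem follows. ∎

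The next lemma is where the mesh geometry enters. Put $\tau=\hat\mu^{1-p}\hat\sigma$, and let $\tau_Q$ denote its mean on a cube $Q$.

**Lemma 4.2.** *Let $\kappa$ be stable. Let $n$ be nonresonant at $x_0$, with $\delta$ so small that $B(x_0,\delta)\subset\subset\Omega$. Let $\mathcal Q_\ell$ consist of the cubes of the grid $\ell\mathbb Z^N$ that meet $B(x_0,\delta/2)$ and satisfy $|\tau_Q-n|<\delta/2$. There are $C,\ell_0>0$ and a function $\varrho$ with $\varrho(0+)=0$ such that*

$$
\sum_{Q\in\mathcal Q_\ell}\int_Q|\nabla v-\nabla\hat u|\,dx\le C\Big(\frac{\ell\sqrt e}h+\frac{\ell^2}h+\frac{\sqrt e}\ell\Big)+\varrho(\ell) \tag{4.8}
$$

*whenever $h\le\ell\le\ell_0$, $v\in V_h$ and $e:=J_{\hat\mu}(v)-J_{\hat\mu}(\hat u)\le1$.*

*Proof.* Let $Q\in\mathcal Q_\ell$, and let $T,T'$ share a face with normal $\nu$. Since $v$ is continuous, $\nabla v|_T-\nabla v|_{T'}$ is parallel to $\nu$. If $|n\wedge\nu|\ge\delta$, then $|\tau_Q\wedge\nu|\ge\delta/2$, and so

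$$
\big|\nabla v|_T-\nabla v|_{T'}\big|\le\frac2\delta\Big(\big|\tau_Q\wedge\nabla v|_T\big|+\big|\tau_Q\wedge\nabla v|_{T'}\big|\Big).
$$

By Definition 3.1, the jump across any face meeting $Q$ is a sum of at most $1/\delta$ jumps of this kind. The simplices involved lie in a concentric cube $Q^*$ of side $C\ell$. For $\ell_0$ small, $Q^*\subset B(x_0,\delta)\subset\Omega_h$. By (3.1), each simplex is used a bounded number of times. The total variation of $\nabla v$ therefore satisfies

$$
|D\nabla v|(Q)\le\frac Ch\int_{Q^*}|\tau_Q\wedge\nabla v|\,dx.
$$

Write $E=E_{\hat\mu}(\nabla v,\nabla\hat u)$, so that $\int_\Omega E\,dx=e$. Since $\tau$ and $\nabla\hat u$ are bounded, (2.3) gives

$$
|\tau_Q\wedge\nabla v|\le|\tau\wedge\nabla v|+|\tau-\tau_Q||\nabla v|\le C\big(\sqrt E+E+|\tau-\tau_Q|\big).
$$

Let $\langle\cdot\rangle_Q$ be the mean with respect to a fixed smooth probability density, rescaled to have compact support in $Q$. Apply the Poincaré inequality to $\nabla v\in BV(Q)$ and to $\tau\in H^1(Q^*)$. The cubes $Q^*$ have bounded overlap, so

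$$
\sum_Q\int_Q|\nabla v-\langle\nabla v\rangle_Q|\,dx\le\frac{C\ell}h\int_\Omega\big(\sqrt E+E+\ell|D\tau|\big)dx\le\frac{C\ell}h(\sqrt e+\ell).
$$

Integration by parts, (3.3) and the local lower bound on $f$ give

$$
\sum_Q|Q|\,|\langle\nabla v-\nabla\hat u\rangle_Q|\le\frac C\ell\int_{B(x_0,\delta)}|v-\hat u|\,dx\le\frac{C\sqrt e}\ell.
$$

Finally, $\varrho(\ell)=\sum_Q\int_Q|\nabla\hat u-\langle\nabla\hat u\rangle_Q|\,dx$ tends to zero because $\nabla\hat u\in L^1$. Adding the three contributions proves (4.8). ∎

*Proof of Theorem 3.1.* By (3.4) and Theorem 3.3, each term of (2.5) is $o(h)$ for the pair $(\theta_h,u_h)$. In particular,

$$
e_h=\int_\Omega E_{\hat\mu}(\nabla u_h,\nabla\hat u)\,dx=o(h).
$$

Where $|\tau|\ne1$, the function $E_{\hat\mu}(\cdot,\nabla\hat u(x))$ is coercive and vanishes only at $\nabla\hat u(x)$. Passing to a.e. convergent subsequences, we see that $\nabla u_h\to\nabla\hat u$ in measure on $\{|\tau|\ne1\}$.

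Take $x_0,n,\delta$ as in Lemma 4.2, and choose

$$
\eta_h=\max\{e_h/h,\,h\}\to0,\qquad \ell=\eta_h^{1/6}h^{1/2}\ge h.
$$

The right-hand side of (4.8) is at most $C\eta_h^{1/3}+\varrho(\ell)$, which tends to zero. By Lebesgue's differentiation theorem, almost every point of

$$
A=\{x\in B(x_0,\delta/2):\ |\tau(x)-n|<\delta/2\}
$$

lies in a cube of $\mathcal Q_\ell$ for all small $h$. Hence $\nabla u_h\to\nabla\hat u$ in measure on $A$.

Countably many of the sets $B(x_0,\delta/2)\times B(n,\delta/2)$ cover all nonresonant pairs. The corresponding sets $A$ cover $\{|\tau|=1\}\setminus\mathcal Z$. We thus have convergence in measure on $\Omega\setminus\mathcal Z$. By (2.3), the functions $|\nabla u_h|^p$ are equi-integrable, so the convergence holds in $L^p$.

We also have $L_{\hat\mu}(\theta_h,\nabla u_h)-W_{\hat\mu}(\nabla u_h)\to0$ in $L^1$. Since $\hat\theta$ is the only minimizer of $L_{\hat\mu}(\cdot,\nabla\hat u)$, it follows that $\theta_h\to\hat\theta$ in measure on $\Omega\setminus\mathcal Z$, and hence in $L^q$.

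Assertion (i) follows from (2.4). For (ii), choose a stable multiplier for each stable $\kappa$. A stable multiplier determines the volume, through $\kappa=\int\vartheta_\mu(\nabla u_\mu)\,dx$, so distinct volumes have distinct multipliers. The corresponding fields $\tau$ belong to $H^1$, and their divergences $-\mu^{1-p}f$ differ a.e. Any two of these fields therefore agree only on a null set.

Let $\Omega^j=\{x:\#R(x)\le j\}$, which is a Borel set because $R$ has closed graph. Given finitely many stable volumes, almost every point of $\Omega^j$ belongs to at most $j$ of their resonance sets. Hence

$$
\sum_{\kappa\text{ stable}}|\mathcal Z_\kappa\cap\Omega^j|\le j|\Omega|.
$$

Only countably many terms are positive. The sets $\Omega^j$ cover almost all of $\Omega$, and (ii) follows. ∎

## 5. Counterexamples

This section proves Theorem 3.4. Let $N=p=2$, $c=1$, $\Omega=(-\pi/2,\pi/2)^2$ and $\mu=9/10$. We omit the subscript $\mu$ and define

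$$
\hat u=\cos x_1\cos x_2,\qquad \hat\theta=\vartheta(\nabla\hat u),\qquad f=-\operatorname{div}DW(\nabla\hat u),\qquad \kappa=\int_\Omega\hat\theta\,dx.
$$

Write $\hat n=\nabla\hat u/|\nabla\hat u|$, and note that $|\nabla\hat u|^2=\frac12(1-\cos2x_1\cos2x_2)\le1$.

Where $|\nabla\hat u|<\mu$, we have $f=2\hat u$. Where $|\nabla\hat u|>\mu$, $f$ is $\mu$ times the curvature $-\operatorname{div}\hat n$ of the level curves. This curvature is at least $\hat u$, because $-D^2\log\hat u\ge I$. Thus $f\ge\mu\hat u$. Also $f$ is piecewise smooth, with jumps on four smooth arcs, so (2.1) holds. By Proposition 2.1, $(\hat\theta,\hat u)$ solves (1.2) with multiplier $\mu$.

**Lemma 5.1.** *This multiplier is stable.*

*Proof.* Let $z=v-\hat u$ and $e=J(v)-J(\hat u)\le1$. The set $\Omega_0=\{x\in\Omega:|\nabla\hat u|<4/5\}$ is the square with four disjoint caps removed, one at the middle of each side. It is a connected Lipschitz domain whose boundary contains segments of $\partial\Omega$. On $\Omega_0$ we have $E(\nabla v,\nabla\hat u)\ge|\nabla z|^2/C$ by (2.2). The Poincaré inequality gives $\int_{\Omega_0}|z|\,dx\le C\sqrt e$.

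The top cap $\Omega_1$ lies in $\{|x_1|<\pi/4,\ x_2>\pi/4\}$. Let $\chi$ be smooth, equal to one near this cap and to zero near the others. Put $Y=\chi x_1(-\partial_2\hat u,\partial_1\hat u)$. Then $\operatorname{div}Y=\cos x_1\sin x_2\ge1/2$ on $\Omega_1$, and $|Y\cdot\nabla z|\le C|\hat\sigma\wedge\nabla v|$. Integrating $|z|\operatorname{div}Y$ by parts and using (2.3), we get

$$
\frac12\int_{\Omega_1}|z|\,dx\le\int_\Omega|Y\cdot\nabla z|\,dx+C\int_{\Omega_0}|z|\,dx\le C\sqrt e.
$$

The other caps are treated in the same way. ∎

Fix $b\in(0,\pi/2)$ with $\sin b>\mu$. Put $x^0=(0,-b)$, so that $\nabla\hat u(x^0)=(0,\sin b)$. Choose a small closed disc $O\subset\Omega$ centered at $x^0$, and $a_0>0$, such that

$$
\mu<(1\pm a_0)|\nabla\hat u|<2\mu\quad\text{on }O.
$$

Let $\phi$ be a smooth cutoff with values in $[0,1]$, supported inside $O$ and equal to one near $x^0$. For $|t|\le a_0$, the excess $E(\cdot,\nabla\hat u)$ vanishes at $(1+t\phi)\nabla\hat u$. Since $DW$ is $1$-Lipschitz,

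$$
E(\eta,\nabla\hat u)\le\tfrac12|\eta-(1+t\phi)\nabla\hat u|^2\qquad\text{in }\Omega,\quad |t|\le a_0. \tag{5.1}
$$

The next lemma adjusts competitors to the volume constraint.

**Lemma 5.2.** *Let $v_h\in V_h$ and $r_h\to0$. Suppose that on $O$ we have $|v_h-\hat u|\le C_0r_h$ and $|\nabla v_h|$ stays in a fixed compact subset of $(\mu,2\mu)$. Suppose also that $|\nabla v_h-\nabla\hat u|\le C_0r_h$ outside $O$, and that $\int_\Omega E(\nabla v_h,\nabla\hat u)\,dx\le r_h$. Then for small $h$ there is $t_h$ with $|t_h|\le C(C_0,O)\,r_h$ such that $u_h=(1+t_h)v_h$ and $\theta_h=\vartheta(\nabla u_h)$ satisfy*

$$
(\theta_h,u_h)\in\mathcal A_h,\qquad \mathcal F(\theta_h,u_h)-\hat{\mathcal F}=\int_\Omega E(\nabla u_h,\nabla\hat u)\,dx.
$$

*Proof.* On $O$,

$$
\vartheta(\nabla v_h)-\hat\theta=\mu^{-1}\hat n\cdot\nabla(v_h-\hat u)+\mu^{-2}E(\nabla v_h,\nabla\hat u).
$$

Integrate by parts on $O$, and use the Lipschitz continuity of $\vartheta$ outside $O$. This gives $|\int_\Omega\vartheta(\nabla v_h)\,dx-\kappa|\le Cr_h$. The continuous function $t\mapsto\int_\Omega\vartheta((1+t)\nabla v_h)\,dx$ has slope at least $|O|$ on a fixed interval around zero. It therefore equals $\kappa$ at some $t_h$ of the stated size. The identity follows from (2.5). ∎

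*Proof of Theorem 3.4(i).* Fix $a\in(0,a_0]$ and put $\ell=\sqrt h$. Let $v_h$ be the nodal interpolant of $\hat u+a\ell\phi\sin(\hat u/\ell)$. The second derivatives of this function are $O(1+a/\ell)$. For small $h$, we thus have

$$
\nabla v_h=\big(1+a\phi\cos(\hat u/\ell)\big)\nabla\hat u+O(a\sqrt h),
$$

with a constant independent of $a$. By (5.1), Lemma 5.2 applies with $r_h=a\sqrt h$, and $\nabla u_h$ has the same expansion. Hence $\mathcal F(\theta_h,u_h)-\hat{\mathcal F}\le Ca^2h$, which is at most $\eta h$ for small $a$. On the other hand,

$$
\theta_h-\hat\theta=a\mu^{-1}\phi|\nabla\hat u|\cos(\hat u/\ell)+o(1)
$$

uniformly. This tends weakly to zero, while its $L^1$ norm stays bounded away from zero. ∎

*Proof of Theorem 3.4(ii).* We alternate coarse and fine bands along the level curves of $\hat u$. By (2.2), the cost of replacing a level curve by a polygon is proportional to $|\nabla v|$. A discrete minimizer can thus gain by lowering its gradient in the coarse bands.

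*Step 1: the meshes.* The map

$$
x\mapsto y=\big(x_1,\ -b+(\hat u(x)-\hat u(x^0))/\sin b\big)
$$

fixes $x^0$ and has differential $I$ there. Gluing it to the identity in a small neighborhood of $x^0$ gives a smooth diffeomorphism of $\overline\Omega$, close to the identity in $C^1$ and equal to it near $\partial\Omega$. Let $\Psi$ be its inverse. We may suppose $O$ so small that $\hat u$ is an affine function of $y_2$ on $O$. Fix a square $K$ centered at $x^0$, with sides parallel to the axes, such that $\phi=1$ near $\Psi(K)$.

Fix a large integer $m$. Let $k=\pi/j$ with $j\to\infty$, and put $H=2m^2k$. Below, constants do not depend on $m$, and $k$ is small in terms of $m$.

Start from the nodes of the Cartesian grid of step $k$ in the variable $y$. Call row $i$ *coarse* if $i\bmod2m\in\{0,\dots,m\}$. On each coarse row $i$, delete the nodes in $K$ whose column index is not congruent to $im^2$ modulo $2m^2$. Triangulate each strip between consecutive rows by taking its remaining nodes from left to right, the lower one first in case of a tie. Each new node forms a triangle with the last node taken from each row.

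There are three kinds of triangles:

- standard right triangles with legs $k$;
- isosceles triangles of base $H$ and height $k$ between two coarse rows, with total area at least $1/C$;
- transition triangles of diameter at most $CH$, with total area at most $C(1/m+H)$.

The last bound holds because transition triangles lie in strips with exactly one coarse row, or within $CH$ of $\partial K$.

Map the nodes by $\Psi$ and join them by straight edges. For fixed $m$ and small $k$, this gives triangulations satisfying (3.1) with $h\simeq H$. Every $R(x)$ is finite by Remark 3.1(b).

Let $\mathcal I$ be the family of triangles coming from the isosceles ones. For $T\in\mathcal I$, let $\bar n_T$ and $w_T$ be the means of $\hat n$ and $|\nabla\hat u|$ on $T$. Put

$$
q_T=\int_T|\hat n-\bar n_T|^2dx,\qquad \Lambda=\frac\mu2\sum_{T\in\mathcal I}w_Tq_T.
$$

On $T$, the field $\hat n$ is affine up to $O(H^2)$. Its values at the ends of the base differ by at least $H/C$, since the level curves have positive curvature. Hence

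$$
C^{-1}H^2|T|\le q_T\le CH^2|T|,\qquad C^{-1}H^2\le\Lambda\le CH^2. \tag{5.2}
$$

*Step 2: a lower bound.* Let $(\theta,v)\in\mathcal A_h$. The gradient of $v$ is constant on each $T$, and $\bar n_T$ is the best constant approximation of $\hat n$ in $L^2(T)$. By (2.5), (2.2) and (5.2),

$$
\mathcal F(\theta,v)-\hat{\mathcal F}\ge\frac\mu2\sum_{T\in\mathcal I}\big|\nabla v|_T\big|\,q_T\ge\Lambda\big(1-C\|\nabla v-\nabla\hat u\|_{L^1(\Omega)}\big). \tag{5.3}
$$

*Step 3: an oscillating competitor.* Let $\zeta(y_2)$ be a continuous $2mk$-periodic function with $|\zeta|\le mk$. Its slope is $-\sin b$ on the strips between two coarse rows and $\sin b$ on the other strips. Let $v_h$ be the nodal interpolant of $\hat u+a_0\phi\,\zeta(y_2)$.

At the vertices of a triangle meeting $\operatorname{supp}\phi$, the function $v_h$ agrees with the smooth function $\hat u\mp a_0\phi(\hat u-c_T)$. Here $c_T$ is a constant with $|\hat u-c_T|\le mk$ at these vertices, and the sign is minus for $T\in\mathcal I$. On standard triangles it follows that

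$$
\nabla v_h=(1\mp a_0\phi)\nabla\hat u+O(mk). \tag{5.4}
$$

On all other triangles $\phi=1$, and $\nabla v_h=(1\mp a_0)\nabla\hat u+o(1)$ as $k\to0$. Such a triangle $T$ has two vertices $\Psi(y'),\Psi(y'')$ from the same row, where $v_h$ takes the same value. The direction $n_T$ of $\nabla v_h|_T$ is therefore normal to this chord of a level curve. By Taylor's formula,

$$
n_T=\hat n(z_T)+O(H^2),\qquad z_T=\Psi\big((y'+y'')/2\big).
$$

Thus $|n_T-\hat n|\le CH$ on $T$. If $T\in\mathcal I$, then $z_T$ is within $C(k+H^2)$ of the barycenter of $T$, and so $|n_T-\bar n_T|\le Ck$. On these triangles the first term of (2.2) vanishes, because both gradients have modulus in $(\mu,2\mu)$.

These estimates give $\int_\Omega E(\nabla v_h,\nabla\hat u)\,dx\le CH^2$ and $|v_h-\hat u|\le Cmk$. Lemma 5.2 applies with $r_h=mk$. Multiplication by $1+t_h$ preserves (5.4) and the directions $n_T$. For $T\in\mathcal I$ we obtain

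$$
\int_TE(\nabla u_h,\nabla\hat u)\,dx=\frac\mu2\big(1-a_0+o(1)\big)w_T\big(q_T+|T|\,|n_T-\bar n_T|^2\big).
$$

Summing over the three kinds of triangles, and using (5.1) on the standard ones,

$$
\mathcal F_h^*-\hat{\mathcal F}\le\big(1-a_0+o(1)\big)\Lambda+Cm^2k^2+CH^2(1/m+H).
$$

Since $m^2k^2=H^2/(4m^2)$, (5.2) allows us to fix $m$ so large that

$$
\mathcal F_h^*-\hat{\mathcal F}\le(1-a_0/2)\Lambda
$$

for all small $k$. In particular the energy error is $O(h^2)$. Comparison with (5.3) shows that every discrete solution satisfies

$$
\|\nabla u_h^*-\nabla\hat u\|_{L^1(\Omega)}\ge a_0/C. \tag{5.5}
$$

*Step 4: conclusion.* The discrete solutions form a minimizing sequence, so they converge weakly to the unique solution $(\hat\theta,\hat u)$. By (5.5), no subsequence of $\nabla u_h^*$ converges in $L^1$.

Suppose that a subsequence of $\theta_h^*$ converges in $L^1$. By (2.5), after a further extraction we have, almost everywhere,

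$$
\theta_h^*\to\hat\theta,\qquad L(\theta_h^*,\nabla u_h^*)-W(\nabla\hat u)-\hat\sigma\cdot(\nabla u_h^*-\nabla\hat u)\to0.
$$

By coercivity, $\nabla u_h^*(x)$ is then bounded for a.e. $x$. Each of its cluster points is a zero of

$$
\eta\mapsto L(\hat\theta,\eta)-W(\nabla\hat u)-\hat\sigma\cdot(\eta-\nabla\hat u).
$$

This function is nonnegative and strictly convex, so its only zero is $\nabla\hat u$. Hence $\nabla u_h^*\to\nabla\hat u$ a.e. Being bounded in $L^2$, the gradients converge in $L^1$, which contradicts (5.5). ∎
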